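# The Worst-Case Value of Intermediate States in Contract Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage delegation process of Zhang and Fang, an agent takes one of $N_1$ initial actions, reaches one of $S$ observable states, and then takes one of $N_2$ final actions. They showed that welfare is at most $O(SN_1N_2)$ times the profit of the best contract that ignores the state. We determine the worst-case ratio, for nonnegative rewards. Let $K=\min\{S,N_1\}$ and
$$\Gamma=N_1+S(N_2-1)\ln K .$$
For $S,N_1\ge4$ and $N_2\ge2$ the ratio is $\Theta(\Gamma)$, and it is $(1\pm o(1))\Gamma$ as $K\to\infty$. A linear contract achieves the upper bound. In the same range, the same estimates hold for the largest advantage of pay-halfway and terminate-halfway contracts over standard contracts, for the largest advantage of either over the other, and for their largest loss against welfare.

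**Keywords:** Contract Design

## 1 Introduction

Contract theory asks how a principal can motivate an agent whose effort she cannot see. In the classical model, payments depend only on the final outcome. Because they must be nonnegative, the agent may keep most of the surplus.

Many delegated tasks also produce an interim signal, such as a prototype or a progress review. Zhang and Fang [10] model this signal as an intermediate state between two hidden actions. They propose two ways of using it. A *pay-halfway* contract attaches payments to states, and a *terminate-halfway* contract stops the work at designated states.

Their general bound [10, Theorem 3.1] says that welfare, and hence the profit of either new contract, is at most $O(SN_1N_2)$ times the optimal standard profit. Their lower bounds come from special processes. They obtain $\Omega(N_1N_2)$ with a deterministic first stage and $S=N_1$, and $\Omega(SN_2)$ with a single initial action. When all three parameters equal $N$, this places the value of intermediate states between order $N^2$ and order $N^3$. We show that it is $(1\pm o(1))N^2\ln N$, and we close the gap in general.

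### 1.1 Main Results

Throughout, rewards are nonnegative, $N_2\ge2$, and
$$K=\min\{S,N_1\},\qquad n=S(N_2-1),\qquad \Gamma=N_1+n\ln K .$$

- **Upper bound (Theorem 3.1).** Welfare is always at most $O(N_1+SN_2\log(K+1))$ times the profit of the best linear contract. As $K\to\infty$, the factor is at most $(1+o(1))\Gamma$.
- **Matching lower bound (Theorem 4.1).** For $S,N_1\ge4$ this order is tight, and the leading constant is tight as $K\to\infty$. This holds with two outcomes, even if the principal may use intermediate payments and termination together.
- **All pairwise comparisons (Theorems 5.1, 6.1 and 7.1).** Consider welfare and the optimal profits of linear, standard, pay-halfway and terminate-halfway contracts. For $S,N_1\ge4$, each of the eleven ratios among them that is not trivially at most $1$ has worst-case value $\Theta(\Gamma)$. As $K\to\infty$, this value is $(1\pm o(1))\Gamma$.

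The table specializes the results to $S=N_1=N_2=N\to\infty$.

| Worst-case ratio | Known from [10] | This paper |
|---|---|---|
| Welfare, pay-halfway or terminate-halfway over standard | $\Omega(N^2)$ and $O(N^3)$ | $(1\pm o(1))N^2\ln N$ |
| Terminate-halfway over pay-halfway | $\Omega(N^2)$ and $O(N^3)$ | $(1\pm o(1))N^2\ln N$ |
| Pay-halfway over terminate-halfway | above $1$, and $O(N^3)$ | $(1\pm o(1))N^2\ln N$ |

### 1.2 Related Works

The hidden-action model goes back to Holmström [8] and Grossman and Hart [5]. The work closest to ours is [10], which supplies the model, both halfway contracts, and the idea of adding an initial action with its own state in order to extract welfare.

**Contract Design Without States.** Dütting, Roughgarden and Talgam-Cohen [3] bound the ratio of welfare to linear profit by the number of actions that linear contracts can induce. They prove tightness with geometrically growing rewards that all yield the same profit. The term $N_1$ in our lower bound is an adaptation of that construction.

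**Contract Design With Types.** A process with one initial action is a Bayesian contract problem whose types are the states. Guruganesh, Schneider and Wang [6] prove a $\Theta(N_2\log S)$ gap between welfare and linear profit when types are equally likely and share their costs. Without those assumptions, counting breakpoints gives $O(SN_2)$ [7], and the loss can be linear in the number of types [2]. We borrow two ideas from [6]. One is to express linear profit through the derivative of the agent's utility. The other is to separate many benchmarks by attaching gadgets to a single hard instance. Our logarithm has a different source from theirs: it multiplies $SN_2$, and it arises because the agent controls the distribution of the state.

**Contracts With Sequential Actions.** Bollini et al. [1] and Wu et al. [9] study the computation and learning of contracts in Markov decision processes. Ezra, Feldman and Schlesinger [4] study an agent who searches sequentially. Both [4] and [10] bound the loss of linear contracts by counting changes in the best response. Our upper bound instead limits how much welfare the agent can generate by returning to an initial action that she has used before.

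## 2 Setup

We use the model of [10].

### 2.1 Model

Initial action $i\in[N_1]$ costs $c_i\ge0$ and leads to state $s\in[S]$ with probability $F_{i,s}$. At state $s$, final action $j\in[N_2]$ costs $c^s_j\ge0$ and induces a distribution over finitely many outcomes. Outcome $m$ gives the principal a reward $r_m\ge0$, and $R^s_j$ denotes the expected reward of action $j$ at $s$. The principal sees the state and the outcome but neither action.

One initial action, and one final action at each state, is *null*, meaning that it costs nothing. As in [10], a null action may have positive reward. Null actions are counted in $N_1$ and $N_2$. The maximal welfare is
$$\mathrm{WEL}=\max_i\Big\{\sum_sF_{i,s}\max_j\,(R^s_j-c^s_j)-c_i\Big\}.$$

### 2.2 Contracts and Agent's Behavior

**Standard contract.** The principal promises a nonnegative transfer for each outcome.

**Linear contract.** This is a standard contract with transfers $\alpha r_m$ for some $\alpha\in[0,1]$.

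**Pay-halfway contract.** A standard contract is supplemented by a nonnegative transfer for each state.

**Terminate-halfway contract.** A standard contract is supplemented by a set $\mathcal S$ of *blocked* states. At a blocked state the process ends without reward, transfer or further cost.

The agent maximizes expected transfers minus expected costs and breaks ties in the principal's favor. The principal's profit is expected reward minus expected transfers. We write $\mathrm{LIN}$, $\mathrm{STD}$, $\mathrm{PAY}$ and $\mathrm{TERM}$ for the optimal profits of the four classes.

Profit equals the welfare generated minus the agent's utility, and null actions make that utility nonnegative. Therefore
$$\mathrm{LIN}\le\mathrm{STD}\le\mathrm{PAY}\le\mathrm{WEL},\qquad \mathrm{STD}\le\mathrm{TERM}\le\mathrm{WEL}.\tag{1}$$

All constants hidden by asymptotic notation are absolute.

## 3 Upper Bound Results

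We first show that the three size parameters do not multiply.

**Theorem 3.1.** *Every two-stage delegation process with $N_2\ge2$ satisfies*
$$\mathrm{WEL}\le\Big(\Gamma+n+n\ln\big(2\Gamma/n+4\big)\Big)\cdot\mathrm{LIN}.$$
*The factor is $O(N_1+SN_2\log(K+1))$. As $K\to\infty$, it is $\big(1+O(\frac{\ln\ln K}{\ln K})\big)\Gamma$.*

*Proof Sketch.* Raise the share $\alpha$ from $0$ to $1$. Welfare is the integral of the induced reward, and this reward never exceeds $\mathrm{LIN}/(1-\alpha)$.

For each state, record the largest probability given to it by any initial action used so far. An action that was once optimal cannot subsequently gain more utility than the agent does. It follows that replacing the true probabilities by the records inflates the integral by a factor of at most $K$.

A record changes only when an initial action is used for the first time, and we charge at most $\mathrm{LIN}$ to each such action. The rest of the integral splits into at most $n$ pieces. The cap $\mathrm{LIN}/(1-\alpha)$ makes each piece at most logarithmic in its inflated size, and concavity finishes the argument. The full proof is in Appendix A. ∎

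## 4 Lower Bound Results

The next theorem shows that the logarithm is necessary. It applies even to a principal who has both halfway instruments.

**Theorem 4.1.** *For $S,N_1\ge4$ and $N_2\ge2$ there is a number $\Lambda=\Lambda(S,N_1,N_2)$ satisfying*
$$\Lambda=\Omega(\Gamma),\qquad \Lambda\ge\Big(1-O\Big(\frac{\ln\ln K}{\ln K}\Big)\Big)\Gamma\quad\text{as }K\to\infty,$$
*with the following property. For every $\varepsilon>0$, some two-outcome process with parameters $(S,N_1,N_2)$ has $\mathrm{WEL}\ge\Lambda-\varepsilon$, while no contract earns more than $1+\varepsilon$. This includes contracts that combine outcome transfers, state transfers and termination.*

*High-Level Idea.* As $\alpha$ approaches $1$, better final actions become attractive one at a time, cycling through the states. The main initial actions are uniform distributions on the residue classes of states modulo $1,2,4,\dots,2^L$, together with mixtures of consecutive levels.

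When state $s$ improves, the agent moves through smaller and smaller classes containing $s$. This adds about $L\ln2$ to her utility while profit stays at most about $1$. A class modulo $2^k$ improves once every $2^k$ steps, by an amount proportional to $2^k$. All classes therefore keep pace, and the same initial actions can be reused in every cycle.

Because the classes are nested, a state payment meant for one action also subsidizes a coarser competitor. Termination is made useless by giving each productive initial action a large cost that can be recovered only if all productive states stay open. The full proof is in Appendices B.1 and B.2. ∎

**Remark 1.** With a deterministic first stage, or with a single initial action, the ratio is $O(SN_2)$ [10, Claim 1]. The logarithm thus needs both a choice of initial action and randomness in its effect.

## 5 Pay-halfway Contract

State payments can recover essentially all the welfare in a process where termination recovers almost none.

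**Theorem 5.1.** *For $S,N_1\ge4$, $N_2\ge2$ and $\varepsilon>0$, some two-outcome process with parameters $(S,N_1,N_2)$ has*
$$\mathrm{PAY}\ge\Lambda-\varepsilon,\qquad \mathrm{STD}\le\mathrm{TERM}\le1+\varepsilon.$$

*Proof Sketch.* Add to the process of Theorem 4.1 an expensive initial action that almost always reaches a new state. A payment at that state reimburses its cost. The action also needs all the old productive states to remain open, so termination cannot remove its competitors without destroying its own welfare. See Appendix B.3. ∎

## 6 Terminate-halfway Contract

The reverse separation is equally large.

**Theorem 6.1.** *For $S,N_1\ge4$, $N_2\ge2$ and $\varepsilon>0$, some two-outcome process with parameters $(S,N_1,N_2)$ has*
$$\mathrm{TERM}\ge\Lambda-\varepsilon,\qquad \mathrm{STD}\le\mathrm{PAY}\le1+\varepsilon.$$

*Proof Sketch.* Add a free initial action leading to a new state, where the agent works only if she receives nearly the whole reward. At such a share, the old actions already offer her nearly all the welfare. Blocking the old states removes this option, whereas state payments can only improve it. See Appendix B.3. ∎

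## 7 Relationship Between the Contract Classes

For two benchmarks $X,Y$ in (1), let $\operatorname{gap}(X,Y)$ be the supremum of $X/Y$ over all processes with parameters $(S,N_1,N_2)$ and positive welfare. The denominator is positive by Theorem 3.1.

**Theorem 7.1.** *Let $S,N_1\ge4$ and $N_2\ge2$. For each of the eleven ordered pairs $(X,Y)$ for which (1) does not imply $X\le Y$, we have $\operatorname{gap}(X,Y)=\Theta(\Gamma)$. As $K\to\infty$,*
$$\operatorname{gap}(X,Y)=\Big(1\pm O\Big(\frac{\ln\ln K}{\ln K}\Big)\Big)\big(N_1+S(N_2-1)\ln K\big).$$
*The lower bound uses three outcomes for $(\mathrm{STD},\mathrm{LIN})$ and two outcomes for every other pair.*

*Proof.* By (1), $X/Y\le\mathrm{WEL}/\mathrm{LIN}$, so Theorem 3.1 gives the upper bounds.

For the lower bounds, let $\varepsilon\to0$. Theorem 5.1 gives $\operatorname{gap}(X,Y)\ge\Lambda$ for $X\in\{\mathrm{PAY},\mathrm{WEL}\}$ and $Y\in\{\mathrm{LIN},\mathrm{STD},\mathrm{TERM}\}$. Theorem 6.1 gives the same for $X\in\{\mathrm{TERM},\mathrm{WEL}\}$ and $Y\in\{\mathrm{LIN},\mathrm{STD},\mathrm{PAY}\}$. The remaining pair $(\mathrm{STD},\mathrm{LIN})$ is treated at the end of Appendix B.3. ∎

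**Remark 2.** Zhang and Fang give an instance with $\mathrm{PAY}>\mathrm{TERM}$ [10, Section 6]. Theorem 7.1 shows that choosing the wrong halfway contract can be as costly, in the worst case and to leading order, as ignoring the state.

## 8 Conclusion

For $S,N_1\ge4$ and $N_2\ge2$, the largest gain from either halfway contract has order $N_1+S(N_2-1)\ln\min\{S,N_1\}$. The leading constant tends to $1$ as $\min\{S,N_1\}$ grows. The same expression describes how far apart the two contracts can be and how much welfare they can lose.

We have not determined the second-order term. Our instances, like those of [3, 10], use rewards of very different magnitudes, and it would be useful to have bounds that also reflect the spread of the rewards.

## Appendix A. Upper Bound Results

Write $W=\mathrm{WEL}$ and $P=\mathrm{LIN}$. For $\alpha\in[0,1]$ define
$$U_s(\alpha)=\max_j\,(\alpha R^s_j-c^s_j),\qquad f_i(\alpha)=\sum_sF_{i,s}U_s(\alpha)-c_i,\qquad U(\alpha)=\max_if_i(\alpha).$$
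These functions are convex, nondecreasing and piecewise linear. Moreover, $U(0)=0$ and $U(1)=W$.

Let $\rho_s$ and $R$ be the right derivatives of $U_s$ and $U$. Then $R(\alpha)$ is the largest expected reward among the best responses to the linear contract $\alpha$. Hence, as in [6],
$$W=\int_0^1R(\alpha)\,d\alpha,\qquad (1-\alpha)R(\alpha)\le P\quad(0\le\alpha<1).\tag{2}$$
If $P=0$ then $W=0$, so assume $P>0$.

Let $i(\alpha)$ maximize $f_i(\alpha)$, with ties broken first by the larger right derivative and then by the smaller index. The interval $[0,1)$ splits into finitely many intervals $[a,b)$ on which $i(\alpha)$ is constant, and
$$R(\alpha)=\sum_sF_{i(\alpha),s}\,\rho_s(\alpha).\tag{3}$$

Let $i_1,\dots,i_k$ be the distinct values of $i(\alpha)$, where $k\le N_1$. Let $0=\alpha_1<\dots<\alpha_k$ be the shares at which they are first taken. Define the *record* of state $s$ by
$$\mu_s(\alpha)=\max\{F_{i_l,s}:\alpha_l\le\alpha\},\qquad \mu_s(0^-)=0 .$$
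Its jump at $\alpha_l$ is $\Delta_{l,s}=\mu_s(\alpha_l)-\mu_s(\alpha_l^-)$, and $0\le\Delta_{l,s}\le F_{i_l,s}$.

### A.1 Bounding the Records

**Lemma A.1.** $\displaystyle\sum_s\int_0^1\mu_s(\alpha)\rho_s(\alpha)\,d\alpha\le KW$.

*Proof.* Since $f_{i_l}\le U$ with equality at $\alpha_l$,
$$f_{i_l}(b)-f_{i_l}(\alpha_l)\le U(b)-U(\alpha_l)\qquad(\alpha_l\le b\le1).\tag{4}$$

First, $\mu_s(\alpha)\le\sum_{l:\alpha_l\le\alpha}F_{i_l,s}$. The sum in the lemma is therefore at most $\sum_l\big(f_{i_l}(1)-f_{i_l}(\alpha_l)\big)$, which is at most $N_1W$ by (4).

Second, fix $s$. A maximal interval on which $\mu_s$ is constant and positive has the form $[\alpha_l,b)$, and $\mu_s=F_{i_l,s}$ on it. As every $U_{s'}$ is nondecreasing,
$$\int_{\alpha_l}^b\mu_s\rho_s=F_{i_l,s}\big(U_s(b)-U_s(\alpha_l)\big)\le f_{i_l}(b)-f_{i_l}(\alpha_l)\le U(b)-U(\alpha_l).$$
These intervals are disjoint, so $\int_0^1\mu_s\rho_s\le W$. Summing over $s$ gives the bound $SW$. ∎

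### A.2 Proof of Theorem 3.1

For each state $s$, split $[0,1)$ into the at most $N_2$ maximal intervals on which $\rho_s$ is constant. Call these the *pieces* of $s$. For a piece $I=[a,b)$ of $s$, put $h_I=\mu_s(a^-)\rho_s(a)$. The first piece of each state has $h_I=0$, so at most $n$ pieces have $h_I>0$. Since records are nondecreasing, Lemma A.1 gives
$$\sum_Ih_I|I|\le KW,\tag{5}$$
where the sum runs over the pieces of all states.

Let $\alpha$ lie in a piece $I=[a,b)$ of $s$. Then
$$F_{i(\alpha),s}\le\mu_s(\alpha)=\mu_s(a^-)+\sum_{l:\,a\le\alpha_l\le\alpha}\Delta_{l,s}.$$
Also, $F_{i(\alpha),s}\rho_s(\alpha)\le P/(1-\alpha)$ by (2) and (3). Since $\rho_s$ is constant on $I$, these two inequalities give
$$F_{i(\alpha),s}\rho_s(\alpha)\le\min\Big\{h_I,\frac P{1-\alpha}\Big\}+\sum_{l:\,\alpha_l\le\alpha}\Delta_{l,s}\rho_s(\alpha_l).\tag{6}$$

Sum (6) over $s$ and integrate over $[0,1)$. The left side becomes $W$. The last term contributes
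$$\sum_l(1-\alpha_l)\sum_s\Delta_{l,s}\rho_s(\alpha_l)\le\sum_l(1-\alpha_l)R(\alpha_l)\le N_1P .$$

For the other term, let $\varphi(y)=y$ on $[0,1]$ and $\varphi(y)=1+\ln y$ for $y\ge1$. This function is increasing and concave. On $I=[a,b)$ we have $1-\alpha\ge b-\alpha$, so
$$\int_I\min\Big\{h_I,\frac P{1-\alpha}\Big\}d\alpha\le\int_0^{|I|}\min\Big\{h_I,\frac Py\Big\}dy=P\,\varphi\Big(\frac{h_I|I|}P\Big).$$
At most $n$ of these terms are nonzero. Jensen's inequality and (5) now yield
$$\frac WP\le N_1+n\,\varphi\Big(\frac{KW}{nP}\Big).$$

Put $x=W/(nP)$ and $\gamma=\Gamma/n$. Since $\varphi(Kx)\le1+\ln K+\ln(1+x)$, we obtain
$$x\le\gamma+1+\ln(1+x).\tag{7}$$
The tangent at $x=1$ gives $\ln(1+x)\le x/2+1/5$, so (7) implies $1+x\le2\gamma+4$. Substituting this back into (7) gives $x\le\gamma+1+\ln(2\gamma+4)$, which is the stated bound.

Finally, $\ln(2\gamma+4)\le\ln4+\gamma/2$, so the factor is at most $\frac32\Gamma+3n$. The factor also equals $\Gamma\big(1+\frac{1+\ln(2\gamma+4)}{\gamma}\big)$, and $\gamma\ge\ln K$. These observations give the two asymptotic forms. ∎

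## Appendix B. Construction of Instances

Until the last paragraph of this appendix there are two outcomes: failure with reward $0$ and success with reward $r$. We specify each final action by its cost and its expected reward $R$. At the end we choose $r$ above all these rewards and let the action succeed with probability $R/r$. A process that is too small can be padded with unreachable states and copies of null actions.

Consider a contract that may use both state transfers and termination. Let $y_0$ and $y_1$ be its transfers on failure and success, and put $\beta=1-(y_1-y_0)/r$. Let $z_s\ge0$ be $y_0$ plus the transfer at state $s$. At an unblocked state $s$, a final action with reward $R$ and cost $c$ gives
$$\text{the agent }\ (R-c)-\beta R+z_s,\qquad\text{the principal }\ \beta R-z_s.\tag{8}$$

We call any triple $(\beta,z,\mathcal S)$ with $\beta\in\mathbb R$ and $z\ge0$ a *combined contract*, with payoffs given by (8). Pay-halfway contracts have $\mathcal S=\emptyset$, and terminate-halfway contracts have constant $z$. If $\beta\le0$, the profit is nonpositive.

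### B.1 From Schedules to Processes

A *schedule* consists of:

- a finite set $\Sigma$ of *working states*;
- finitely many actions $i$, each with a probability vector $F_i$ on $\Sigma$ and a *fee* $d_i\ge0$;
- steps $t=1,\dots,T$, each with a state $\sigma_t\in\Sigma$ and a size $J_t>0$.

With $e_s$ the unit vector of state $s$, define for $0\le t\le T$
$$u_t=\sum_{\tau\le t}J_\tau e_{\sigma_\tau},\qquad \omega_i(t)=F_i\cdot u_t-d_i,\qquad \omega^*(t)=\max\{0,\max_i\omega_i(t)\}.$$
The *value* of the schedule is $V=\omega^*(T)$. We also write $\bar u=\max_su_T(s)$.

The schedule is *safe* if, for every step $t$ and action $i$, at least one of the following holds.

- **(S1)** $\omega_i(t)\le\omega^*(t-1)+1$.
- **(S2)** For some action $i'$ and some $\theta\in(0,1)$, we have $F_{i'}\ge\theta F_i$ coordinatewise, with equality at $\sigma_t$, and $\omega_i(t)-\omega_{i'}(t)\le1-\theta$.

**The process $\Pi_\eta$.** Fix a schedule and $\eta\in(0,1/2]$. Let $\nu$ be the uniform distribution on $\Sigma$, and put $C=|\Sigma|\bar u/\eta$. Set $\rho_0=C\mathbf 1\in\mathbb R^\Sigma$. For $t=1,\dots,T$ in turn, choose $\beta_t\in(0,1)$ below all earlier choices and small enough that
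$$\beta_t\,\rho_{t-1}\le\eta\mathbf 1,\qquad\text{and then set}\qquad \rho_t=\rho_{t-1}+(J_t/\beta_t)\,e_{\sigma_t}.\tag{9}$$

The process has the states $\Sigma$ and one *idle* state, at which all rewards and costs are zero. Its actions are as follows.

- The null initial action leads to the idle state.
- Each action $i$ of the schedule becomes an initial action with cost $C+d_i$ and distribution $\tilde F_i=(1-\eta)F_i+\eta\nu$.
- Each working state has a null final action with reward $C$.
- Step $t$ contributes a final action at $\sigma_t$ with reward $\rho_t(\sigma_t)$ and cost $\rho_t(\sigma_t)-C-u_t(\sigma_t)$. This cost is nonnegative because every $\beta_\tau<1$.

Let *plan $t$* use, at each working state, the action of its latest step among $1,\dots,t$, or the null action if there is none. Plan $t$ has reward vector $\rho_t$ and welfare vector $C\mathbf 1+u_t$. Initial action $i$ followed by plan $t$ therefore has welfare
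$$\tilde\omega_i(t)=\tilde F_i\cdot u_t-d_i=\omega_i(t)+\eta(\nu-F_i)\cdot u_t .\tag{10}$$
In particular, $|\tilde\omega_i(t)-\omega_i(t)|\le\eta\bar u$.

**Lemma B.1.** *The maximal welfare $W$ of $\Pi_\eta$ satisfies $V-\eta\bar u\le W\le\bar u$. If the schedule is safe, every best response to every combined contract gives the principal at most $1+\eta(2\bar u+1)$.*

*Proof.* Plan $T$ maximizes welfare at each working state, so $W=\max\{0,\max_i\tilde\omega_i(T)\}$. The first assertion follows from (10).

Fix a combined contract and a best response. The null initial action guarantees nonnegative utility, so profit is at most the welfare generated. We may therefore assume that the agent takes an action $i$ of the schedule. We may also assume that $\beta>0$.

If some working state is blocked, the welfare generated is at most $(1-\eta/|\Sigma|)C+\bar u-C=0$. So assume that no working state is blocked.

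By (8), moving from the preceding final action at $\sigma_t$ to that of step $t$ changes the agent's utility there by $J_t(1-\beta/\beta_t)$. The thresholds $\beta_t$ strictly decrease, and $\tilde F_i$ has full support on $\Sigma$. Hence, however ties are broken, the agent follows some plan $t$, and $\beta\le\beta_t$ if $t\ge1$.

If $t=0$, the welfare generated is $-d_i\le0$. Suppose that $t\ge1$. Then (9) gives
$$\beta\rho_{t-1}\le\eta\mathbf 1,\qquad \beta\rho_t\le\eta\mathbf 1+\bar u\,e_{\sigma_t}.\tag{11}$$
For any action $j$ of the schedule, let $\pi_j=\tilde F_j\cdot(\beta\rho_t-z)$ be the profit when $j$ is followed by plan $t$. The agent's utility is then $\tilde\omega_j(t)-\pi_j$. We must bound $\pi_i$.

*Case (S1).* The agent could take an action attaining $\omega^*(t-1)$ and follow plan $t-1$, or take the null initial action if $\omega^*(t-1)=0$. By (10), (11) and $z\ge0$, her utility is therefore at least $\omega^*(t-1)-\eta\bar u-\eta$. The welfare generated is at most $\omega^*(t-1)+1+\eta\bar u$. Subtracting gives the claimed bound.

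*Case (S2).* The agent weakly prefers $i$ to $i'$ under plan $t$. By (10),
$$\pi_i-\pi_{i'}\le\omega_i(t)-\omega_{i'}(t)+\eta(F_{i'}-F_i)\cdot u_t\le(1-\theta)(1+\eta\bar u).\tag{12}$$
The last inequality holds because $F_{i'}-F_i\le F_{i'}-\theta F_i$, and the latter is a nonnegative vector of total mass $1-\theta$.

Now put
$$Q=\tilde F_{i'}-\theta\tilde F_i=(1-\eta)(F_{i'}-\theta F_i)+\eta(1-\theta)\nu .$$
This vector is nonnegative, has mass $1-\theta$, and satisfies $Q(\sigma_t)\le\eta(1-\theta)$. By (11) and $z\ge0$,
$$\pi_{i'}-\theta\pi_i=Q\cdot(\beta\rho_t-z)\le(1-\theta)\,\eta\,(1+\bar u).\tag{13}$$
Add (12) and (13) and divide by $1-\theta$. ∎

### B.2 Proof of Theorem 4.1

For an integer $L\ge0$, define
$$q=\lfloor L/2\rfloor+1,\qquad H=\sum_{a=1}^q\frac1{q+a},\qquad g=1+LH,\qquad A=1+q(2^{L+1}-2).$$
We have $\frac12\le H\le1$ and
$$H\ge\ln\frac{2q+1}{q+1}\ge\ln2-\frac1{2q+1}\ge\ln2-\frac1{L+2}.$$
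Consequently
$$g\ge q,\qquad g\ge L\ln2,\qquad A\le(L+2)2^L.\tag{14}$$

**Lemma B.2.** *Let $D$ be a positive multiple of $2^L$, let $N\ge1$ and $N_2\ge2$ be integers, and let $\delta\in(0,1)$. There is a safe schedule with $D+1$ working states, $A+N$ actions, at most $N_2-1$ steps at each state, and value*
$$V=gD(N_2-1)+1+(N-1)(1-\delta).$$

*Proof.* The working states are $1,\dots,D$ and $*$. Put $T_0=D(N_2-1)$. Step $t\le T_0$ has size $gD$ and takes place at the state in $[D]$ congruent to $t$ modulo $D$. A last step $T_0+1$ takes place at $*$ and has size $J=\delta^{1-N}(gT_0+N)$.

**Tree actions.** For $0\le k\le L$ and an integer $p$, let $G_{k,p}$ be the uniform distribution on $\{s\in[D]:s\equiv p\pmod{2^k}\}$. Let $\tau_{k,p}(t)$ be the largest integer that is at most $t$ and congruent to $p$ modulo $2^k$.

A step $t\le T_0$ raises the inner product of $u$ with $G_{k,p}$ by $2^kg$ if $t\equiv p\pmod{2^k}$, and otherwise leaves it unchanged. Thus
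$$G_{k,p}\cdot u_t=g\big(\tau_{k,p}(t)-\tau_{k,p}(0)\big)\qquad(0\le t\le T_0).\tag{15}$$

The *root* action has distribution $G_{0,0}$ and fee $g-1$. Hence $\omega_{\rm root}(t)=g(t-1)+1$ for $0\le t\le T_0$.

For each $k\in[L]$, each residue $p$ modulo $2^k$ and each $a\in[q]$, there is an action $(k,p,a)$ with
$$F_{(k,p,a)}=\Big(1-\frac aq\Big)G_{k-1,p}+\frac aq\,G_{k,p}.$$
Including the root, this makes $A$ actions. Put
$$\psi(k,a)=(k-1)H+\sum_{a'=1}^a\frac1{q+a'}\ \in[0,g-1].$$
By (15), we can choose the fee of $(k,p,a)$ so that, for all $0\le t\le T_0$,
$$\omega_{(k,p,a)}(t)=g\Big[\Big(1-\frac aq\Big)\tau_{k-1,p}(t)+\frac aq\,\tau_{k,p}(t)\Big]-(g-1)+\psi(k,a).\tag{16}$$

Every tree action has $\omega_i(t)\le gt$. Taking $t=0$ shows that the fees are nonnegative. Equality at time $t$ is attained by $(L,t,q)$, or by the root if $L=0$.

The formulas for the distribution and for $\omega$ remain valid at $a=0$, if we read $(k,p,0)$ as $(k-1,p,q)$ when $k\ge2$ and as the root when $k=1$.

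**Ladder actions.** For $b\in[N]$, action $b$ has
$$F_b=\delta^{N-b}e_*+(1-\delta^{N-b})\,G_{0,0}.$$
Its fee is chosen so that $\omega_b(T_0+1)=gT_0+1+(b-1)(1-\delta)$. For $t\le T_0$,
$$\omega_b(t)\le\omega_b(T_0+1)-\delta^{N-b}J\le0.$$
These fees are therefore nonnegative too, and $\omega^*(t)=gt$ for $0\le t\le T_0$. The last step does not affect tree actions, so the value is as stated.

**Safety at a step $t\le T_0$.** The root and all ladder actions satisfy (S1). For $i=(k,p,a)$ there are three cases.

1. *Suppose $t\not\equiv p\pmod{2^{k-1}}$.* Both values of $\tau$ in (16) are at most $t-1$. Hence $\omega_i(t)\le g(t-1)$, and (S1) holds.

2. *Suppose $t\equiv p\pmod{2^{k-1}}$ but $t\not\equiv p\pmod{2^k}$.* Then $\tau_{k-1,p}(t)=t$ and $\tau_{k,p}(t)=t-2^{k-1}$, so
$$\omega_i(t)=g(t-1)+1+\psi(k,a)-\frac{ag}q\,2^{k-1}.$$
Since $\psi(k,a)\le k\le2^{k-1}$ and $g\ge q$, condition (S1) holds.

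3. *Suppose $t\equiv p\pmod{2^k}$.* Take $i'=(k,p,a-1)$ and $\theta=\frac{q+a-1}{q+a}$. On the states congruent to $p$ modulo $2^k$, which include $\sigma_t$, the probabilities under $i$ and $i'$ are
$$\frac{2^{k-1}(q+a)}{qD}\qquad\text{and}\qquad\frac{2^{k-1}(q+a-1)}{qD}.$$
So $F_{i'}=\theta F_i$ on these states. On all other states, $F_{i'}\ge F_i$. By (16), $\omega_i(t)-\omega_{i'}(t)=\frac1{q+a}=1-\theta$. Thus (S2) holds.

**Safety at step $T_0+1$.** Tree actions satisfy (S1) because their values do not change. Ladder action $1$ satisfies (S1) with equality. Ladder action $b\ge2$ satisfies (S2) with $i'=b-1$ and $\theta=\delta$. ∎

**Choice of parameters.** Call $L$ *admissible* if $2^L\le S-3$ and $A\le N_1-3$. For admissible $L$, put
$$D=2^L\big\lfloor(S-3)/2^L\big\rfloor,\qquad N=N_1-A-2\ge1,$$
and define
$$\Lambda=\max_{L\text{ admissible}}\big\{gD(N_2-1)+N\big\}.$$

The value $L=0$ is admissible because $S,N_1\ge4$. It gives
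$$\Lambda\ge(S-3)(N_2-1)+N_1-3\ge\frac{n+N_1}4\ge\frac{\Gamma}{4\ln K}.\tag{17}$$

For large $K$, take $L=\lfloor\log_2(K/\ln^2K)\rfloor$. By (14), $A=O(K/\ln K)$, so this $L$ is admissible. Moreover,
$$g\ge\ln K-2\ln\ln K-\ln2,\qquad D\ge\Big(1-O\Big(\frac1{\ln^2K}\Big)\Big)S,\qquad N\ge\Big(1-O\Big(\frac1{\ln K}\Big)\Big)N_1.$$
Hence $\Lambda\ge\big(1-O(\ln\ln K/\ln K)\big)\Gamma$. Together with (17) for bounded $K$, this also gives $\Lambda=\Omega(\Gamma)$.

Finally, apply Lemma B.2 with a maximizing $L$, and then apply Lemma B.1. Choose $\delta$ so small that $V\ge\Lambda-\varepsilon/2$. Then choose $\eta$ so small that $\eta(2\bar u+1)\le\varepsilon/2$ and $\eta\bar u<V$. The resulting process $\Pi_\eta$ satisfies
$$W>0,\qquad W-\eta\bar u\ge\Lambda-\varepsilon,\tag{18}$$
and no combined contract earns more than $1+\varepsilon$. It has $D+2\le S-1$ states, $A+N+1=N_1-1$ initial actions, and at most $N_2$ final actions at each state. Padding completes the proof. ∎

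### B.3 Instances Separating the Contract Classes

Start from the unpadded process $\Pi_\eta$ just constructed. It has room for one new state $\diamond$ and one new initial action.

Let $\bar R$ be the largest reward of a final action in $\Pi_\eta$, and put $B=(W+3)\bar R$. Then
$$(1-\eta)B>\bar R\ge\bar u\ge W .$$

We use two facts about each extension.

- **(F1)** If a best response to a combined contract uses an old initial action, the profit is at most $1+\varepsilon$. Indeed, it is also a best response in $\Pi_\eta$ to the restricted contract.
- **(F2)** If $\beta>0$ and no working state is blocked, the agent can obtain at least $W-\beta\bar R+\min_{s\in\Sigma}z_s$. She does so by using a welfare-maximizing profile of $\Pi_\eta$.

By (F1), an upper bound of $1+\varepsilon$ on profit needs to be checked only when $\beta>0$ and the agent takes the new action.

*Proof of Theorem 5.1.* All final actions at $\diamond$ are free and have reward $B$. The new initial action reaches $\diamond$ with probability $1-\eta$ and each working state with probability $\eta/|\Sigma|$. It costs
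$$c=(1-\eta)B+\eta(C+\nu\cdot u_T)-W\ \ge0.$$
Its maximal welfare is $W$, and its welfare under null final actions is at least $W-\eta\bar u$.

Pay $c/(1-\eta)$ at $\diamond$ and nothing else. The agent's maximal utility is $0$, and the new action with null final actions attains it. By tie-breaking and (18), $\mathrm{PAY}\ge W-\eta\bar u\ge\Lambda-\varepsilon$.

Now consider a terminate-halfway contract with $\beta>0$ and $z\equiv y_0$. Suppose that the agent takes the new action.

- If $\diamond$ is blocked, the welfare generated is at most $W-(1-\eta)B<0$.
- If a working state is blocked, the welfare generated is at most $W-\eta C/|\Sigma|=W-\bar u\le0$.
- Otherwise her utility is at most $W-\beta(1-\eta)B+y_0<W-\beta\bar R+y_0$, which contradicts (F2).

The new action thus never yields positive profit, and $\mathrm{TERM}\le1+\varepsilon$. ∎

*Proof of Theorem 6.1.* The new initial action is free and always reaches $\diamond$. That state has a null action with reward $0$ and an action with reward $B$ and cost $B-W$.

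Block every state except $\diamond$ and offer the share $1-W/B$ of the reward. No profile gives the agent positive utility. The new initial action followed by the costly final action gives her $0$ and gives the principal $W$. Hence $\mathrm{TERM}\ge W\ge\Lambda-\varepsilon$.

Now consider a pay-halfway contract with $\beta>0$ under which the agent takes the new initial action. If she takes the null action at $\diamond$, the profit is nonpositive. If she takes the costly action, then (8) gives $W-\beta B\ge0$. The welfare generated is $W$, so by (F2) the profit is at most $\beta\bar R\le W\bar R/B<1$. Hence $\mathrm{PAY}\le1+\varepsilon$. ∎

*The pair $(\mathrm{STD},\mathrm{LIN})$ in Theorem 7.1.* The new initial action costs $B-W$ and always reaches $\diamond$. Every final action there is free and produces a third outcome, which has reward $B$ and occurs nowhere else. Paying $B-W$ on this outcome alone earns $W$. Hence $\mathrm{STD}\ge\Lambda-\varepsilon$.

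On the old states, a linear contract $\alpha$ acts as the combined contract with $\beta=1-\alpha$, $z=0$ and $\mathcal S=\emptyset$. If $\beta>0$, the new action gives the agent $W-\beta B<W-\beta\bar R$. By (F2) she does not take it, and (F1) applies. If $\beta=0$, the profit is zero. Thus $\mathrm{LIN}\le1+\varepsilon$, and letting $\varepsilon\to0$ gives $\operatorname{gap}(\mathrm{STD},\mathrm{LIN})\ge\Lambda$. ∎
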